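# The optimal eigenvalue multiplicity in maximum eigenvalue programs with a Gaussian constant term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order methods for minimizing a maximum eigenvalue need its multiplicity at the solution, which is usually guessed. We show that this multiplicity can be forecast from the spectrum at the starting point when the constant term is an $m\times m$ GOE matrix. The result covers global minimizers on a ball for smooth, possibly non-convex, traceless operators satisfying dimension-free derivative and growth bounds. The number $n$ of parameters lies between the orders $m^{1/3}$ and $m$. For $n\ge m^{1/3+\gamma}$ the multiplicity is asymptotic to $c_*(n^3/m)^{1/5}$, where $c_*=\frac{2}{3\pi}(15\pi/4)^{3/5}\approx0.932$, whatever the operator. At the scale $n\asymp m^{1/3}$ its limit law is described by the Airy process. We also treat the semidefinite relaxation of Max-Cut with Gaussian weights. With probability tending to one, its solutions have rank $(c_*+o(1))m^{2/5}$. This proves an exponent predicted in spin glass physics.

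**Key words.** Eigenvalue optimization, eigenvalue multiplicity, spectral bundle method, semidefinite programming, Max-Cut, random matrices.

## 1. Introduction

We consider the eigenvalue program

$$\text{minimize}\quad f(x)=\lambda_1(W+\mathcal G(x)),\qquad x\in\mathbb R^n,\ |x|\le1, \tag{1}$$

where $\mathcal G$ is a smooth operator with values in the space $\mathbb S^m$ of symmetric matrices, and the affine program

$$\text{minimize}\quad f(x)=\lambda_1(W+\operatorname{Diag}x),\qquad x\in\mathbb R^m,\ \textstyle\sum_i x_i=0. \tag{2}$$

Program (2) is dual to the Max-Cut relaxation $\max\{W\bullet X: X\succeq0,\ X_{ii}=1\}$, whose value is $m\min f$. It is a standard application of the spectral bundle method [10]. Throughout, $W$ is drawn from the Gaussian orthogonal ensemble (GOE): its entries on and above the diagonal are independent and centered, with variances $(1+\delta_{ij})/m$.

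The multiplicity $\bar r$ of $\lambda_1$ at a minimizer determines the tangent program in the second-order methods of Overton [17], Shapiro and Fan [20], Oustry [16], and Noll and Apkarian [15]. The last authors call the prediction of $\bar r$ an oracle and regard it as necessarily heuristic. Later identification theorems, such as those of Bareilles, Iutzeler and Malick [5] and Bao *et al.* [4], apply near a regular solution. They do not say how large $\bar r$ is.

The general information about $\bar r$ comes from dimension counts. These give bounds of order $\sqrt n$, either for generic data [1,20] or for the rank of extreme solutions [6,18]. For semidefinite programs with entirely Gaussian data, Amelunxen and Bürgisser [2] express the rank distribution by integrals. Their argument needs rotation invariant constraints, which (2) does not have.

For (2), Montanari and Sen [14] proved that the optimal value tends to $2$, using a test matrix built from the leading eigenvectors of $W$. Hastings [9] and Aspelmeier and Moore [3] studied the equivalent vector spin glass. They predicted, by non-rigorous arguments and simulation, that its ground state spans about $m^{2/5}$ dimensions. We know of no earlier proof of this exponent.

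We show that a single rule forecasts the multiplicity in both programs: count the eigenvalues of $W$ above the level $t$ defined by $\sum_i(\lambda_i(W)-t)_+=n/m$. The rule uses nothing about $\mathcal G$ except the number of parameters. The proof also yields the optimal value, the minimizer and the multiplier to leading order.

Section 3 states the results. Sections 4 and 5 show that the constraints act on the leading eigenspace like a quadratic penalty. Section 6 derives the multiplicity from this fact. The programs (1) and (2) are then treated in Sections 7 and 8.

## 2. Notation

We write $X\bullet Y=\operatorname{tr}(X^\top Y)$, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm. Scalars added to matrices stand for multiples of $I$. A *multiplier* at $\bar x$ is a matrix $\bar Y\succeq0$ of trace one, supported on the leading eigenspace of $W+\mathcal G(\bar x)$ and orthogonal to the range of $\mathcal G'(\bar x)$. In (2) we put $\mathcal G(x)=\operatorname{Diag}x$ on the hyperplane $\sum x_i=0$, and $n=m-1$. The multipliers are then the matrices $X/m$ with $X$ optimal for the relaxation.

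All limits are for $m\to\infty$, and "w.h.p." means with probability tending to one. We write $a\prec b$, or $a=O_\prec(b)$, if $|a|\le m^{o(1)}b$ with a deterministic factor. The symbol $\zeta$ denotes a bound $m^{-a}$, where $a>0$ is an absolute constant that may change at each occurrence. Thus $\zeta$ absorbs factors $m^{o(1)}$, and $\sqrt\zeta$ is a bound of the same kind.

## 3. The forecast

For program (1) we make the following assumption, with a fixed $\kappa\ge1$.

**(H)** We have $\kappa^{-1}m^{1/3}\le n\le\kappa m$. The operator $\mathcal G$ is deterministic and of class $\mathcal C^2$, $\mathcal G(0)=0$, and for $|x|\le1$,

$$\operatorname{tr}\mathcal G(x)=0,\quad \|\mathcal G'(x)h\|\le\kappa|h|,\quad \|\mathcal G''(x)[h,h']\|\le\kappa|h||h'|,\quad |\mathcal G(x)|\ge\kappa^{-1}\sqrt m\,|x|.$$

For example, a routine net argument shows that affine and bilinear operators with independent traceless GOE coefficients satisfy (H) w.h.p. The operator in (2) does not satisfy (H).

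Let $\mathcal L$ be the range of $\mathcal G'(0)$, an $n$-dimensional space of traceless matrices, and let $\Pi$ be the orthogonal projection onto $\mathcal L$. Put $\mu_i=\lambda_i(W)$, $N(s)=\#\{i:\mu_i>s\}$, and

$$\nu=n/m,\qquad \epsilon=(n/m^2)^{2/5},\qquad r=(n^3/m)^{1/5}.$$

Then $r=m\epsilon^{3/2}$, $\nu=r\epsilon$, and $m^{-2/3}\prec\epsilon\prec m^{-2/5}$.

> **Forecast for programs (1) and (2)**
>
> 1. Find $t$ with $\sum_i(\mu_i-t)_+=\nu$.
> 2. Predict the multiplicity $r_0=N(t)$ and the multiplier $Y_0=(W-t)_+/\nu$.
> 3. Predict the value $\theta_0=t+\frac\nu2|Y_0|^2$ and the displacement $D_0=-\frac m2\Pi Y_0$.

**Fig. 1.**

Step 1 evaluates the proximal map of $\lambda_1$. This map is also the identification tool in [5]. Here it is applied once, at $x=0$, with the explicit step $\nu$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property, where $\delta=m^{-c}$. Consider (1) under (H), or consider (2). Then w.h.p. every global minimizer $\bar x$ has a multiplier, and its multiplicity $\bar r$ and all its multipliers $\bar Y$ satisfy*

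$$N(t+\delta\epsilon)-\delta r\ \le\ \operatorname{rank}\bar Y\ \le\ \bar r\ \le\ N(t-\delta\epsilon)+\delta r, \tag{3}$$

$$|f(\bar x)-\theta_0|\le\delta\epsilon,\qquad |\bar Y-Y_0|\le\delta|Y_0|,\qquad |\mathcal G(\bar x)-D_0|\le\delta|D_0|. \tag{4}$$

We shall use the rigidity theorem of Erdős, Yau and Yin [8]. W.h.p., uniformly in $s\in[-2,2]$,

$$N(s)=\frac m{2\pi}\int_s^2\sqrt{4-u^2}\,du+O_\prec(1),\qquad |\mu_1-2|+|\mu_m+2|\prec m^{-2/3}. \tag{5}$$

**Corollary 1.** *In the setting of Theorem 1, let $n\ge m^{1/3+\gamma}$ for a fixed $\gamma>0$, and put $\tau=(15\pi/4)^{2/5}$. Then w.h.p.*

$$\bar r=\Big(\frac{2\tau^{3/2}}{3\pi}+o(1)\Big)\Big(\frac{n^3}m\Big)^{1/5},\qquad \min f=2-\Big(\frac{5\tau}7+o(1)\Big)\Big(\frac n{m^2}\Big)^{2/5}.$$

*In particular, w.h.p. every solution of the Gaussian Max-Cut relaxation has rank $(c_*+o(1))m^{2/5}$. Its value is $2m-(5\tau/7+o(1))m^{3/5}$, where $5\tau/7\approx1.916$.*

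*Proof.* For $u\asymp\epsilon$, (5) gives

$$N(2-u)\sim\tfrac{2m}{3\pi}u^{3/2},\quad \textstyle\sum(\mu_i-2+u)_+\sim\tfrac{4m}{15\pi}u^{5/2},\quad \sum(\mu_i-2+u)_+^2\sim\tfrac{16m}{105\pi}u^{7/2}.$$

Hence $2-t\sim\tau\epsilon$ and $\nu|Y_0|^2\sim\frac47\tau\epsilon$. Apply (3) and (4). ∎

Let $a_1\ge a_2\ge\dots$ be the Airy$_1$ process, the joint limit in law of the variables $m^{2/3}(\m_i-2)$ with $\m_i=\mu_i$ [19]. Put $b_j=\sum_{i\le j}(a_i-a_j)$.

**Corollary 2.** *Assume (H) and $n/m^{1/3}\to s\in(0,\infty)$, where $s$ is not one of the at most countably many atoms of the $b_j$. Then $\bar r=r_0$ w.h.p., and $\bar r$ converges in law to $\max\{j:b_j<s\}$. In particular, $\mathbb P(\bar r=1)\to\mathbb P(a_1-a_2>s)$.*

*Proof.* Put $\beta_j=\sum_{i\le j}(\mu_i-\mu_j)$. Then $\mu_j>t$ if and only if $\beta_j<\nu$. Moreover $m^{2/3}(\beta_j,\nu)\to(b_j,s)$ in law, jointly in $j$, and $b_j\to\infty$. This gives the limit law of $r_0$.

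On the event $r_0<J$ we have $|\beta_j-\nu|\le J|\mu_j-t|$ for $j\le J$. So w.h.p. no eigenvalue lies within $\delta\epsilon$ of $t$. Since $\delta r\to0$, (3) gives $\bar r=r_0$. ∎

**Remark.** In Corollary 1 we have $\bar r^2/n\to0$. The tangent programs of [15,17,20] therefore have far fewer constraints than variables. For Max-Cut, the Burer–Monteiro factorization [7] attains the optimal value once its width exceeds $(c_*+o(1))m^{2/5}$, and not below that width. We make no claim about its other local solutions, nor about non-global critical points of (1).

## 4. Random eigenvectors

The eigenvectors of $W$ may be taken as the columns of a Haar matrix $U\in SO(m)$, independent of the eigenvalues. Except in Lemma 6, we condition on eigenvalues satisfying (5).

Fix $\eta=m^{-1/20}$. Let $P$ be the spectral projector of $W$ for $(t-\eta,\infty)$, and let $k$ be its rank. Put

$$H=\mu_1+\epsilon-W,\qquad \Sigma=(t-W)_+,\qquad G=(t-W)^{-1}(I-P),$$

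where the inverse is taken on the range of $I-P$. Then $\|G\|\le1/\eta$. Integration by parts in (5) gives

$$\begin{gathered}|t-2|\prec\epsilon,\quad N(t-\epsilon)\prec r,\quad k\prec m\eta^{3/2},\quad \operatorname{tr}H^{-1}\prec m,\quad \operatorname{tr}PH^{-1}\prec m\sqrt\eta,\\ \operatorname{tr}G=m+O_\prec(m\sqrt\eta),\qquad |G|^2\prec m/\sqrt\eta .\end{gathered} \tag{6}$$

Fix a deterministic $\ell\prec1$ with $\mu_1+\epsilon-t\le\ell\epsilon$. Then $H\preceq\ell\epsilon+\Sigma$, $\|Y_0\|\le\ell/r$, and $1/r_0\le|Y_0|^2\le\ell/r$.

We measure matrices $Y\succeq0$ by the gauge

$$[Y]=\epsilon^{-1}H\bullet Y+\sqrt r\,|Y|.$$

It is monotone and subadditive. It satisfies $\operatorname{tr}Y\le[Y]$, $[PYP]\le[Y]$ and $[Y_0]\le2\ell$. Let $\mathcal Y=\{Y\succeq0:[Y]\le1\}$ and $\mathcal Y_P=\{Y\in\mathcal Y:Y=PYP\}$. These sets, like $H$, $G$, $P$ and $Y_0$, are conjugates by $U$ of deterministic objects.

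We need two classical facts [11,12]. First, a $\Lambda$-Lipschitz function $\phi$ on $SO(d)$ satisfies

$$\mathbb P\big(|\phi-\mathbb E\phi|>C\Lambda\sqrt{u/d}\big)\le2e^{-u}. \tag{7}$$

Second, a matrix $\Gamma$ with independent standard Gaussian entries satisfies Chevet's inequality

$$\mathbb E\|B\Gamma B'\|\le\|B\||B'|+|B|\|B'\|.$$

The next lemma uses the classical comparison through the polar decomposition; see Tropp [21].

**Lemma 1.** *Let $A\in\mathbb S^d$ be traceless, $U$ Haar, $\Psi$ a seminorm on $\mathbb S^d$, and $p\ge1$. With $\Gamma,\Gamma'$ independent standard Gaussian,*

$$\|\Psi(U^\top AU)\|_{L^p}\le\tfrac Cd\,\|\Psi(\Gamma^\top A\Gamma'+\Gamma'^\top A\Gamma)\|_{L^p}.$$

*In particular, for every matrix $T$ with $d$ rows,*

$$\mathbb E\|T^\top U^\top AUT\|\le\tfrac Cd\big(\|T\||T||A|+|T|^2\|A\|\big). \tag{8}$$

*Proof.* The law of $U^\top AU$ is the same for $SO(d)$ and $O(d)$. Write $\Gamma=UQ$, with $Q=(\Gamma^\top\Gamma)^{1/2}$ independent of $U$. The self-adjoint map $B\mapsto\mathbb E\,QBQ$ commutes with orthogonal conjugation, so it is a scalar $\alpha$ on traceless matrices. We have $\alpha=\mathbb E(Q_{11}Q_{22}+Q_{12}^2)\ge d/C$, because $Q_{ii}\ge|\Gamma e_i|^2/\|\Gamma\|$. Therefore

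$$\alpha\,U^\top AU=\mathbb E\big[\Gamma^\top A\Gamma-\Gamma'^\top A\Gamma'\mid U\big].$$

Apply Jensen's inequality and rotate the pair $(\Gamma,\Gamma')$ by $45^\circ$. For (8), apply Chevet's inequality first to $\Gamma'$ and then to $\Gamma$. ∎

Call a deterministic set of symmetric matrices of operator norm at most one *small* if it has an $m^{-5}$-net of cardinality $\exp(O(n\log m))$. Examples are the operator norm unit ball of $\mathcal L$, images of balls in $\mathbb R^{2n}$ under maps with polynomial Lipschitz constants, and the squares of such families.

**Lemma 2.** *Let $\mathcal B$ be small. W.h.p., uniformly in $B\in\mathcal B$:*

*(a) $|B\bullet Y-m^{-1}\operatorname{tr}B\operatorname{tr}Y|\prec\sqrt\epsilon$ for all $Y\in\mathcal Y$.*

*If the elements of $\mathcal B$ are traceless, then also:*

*(b) $\big|BGB\bullet M-m^{-1}|B|^2\operatorname{tr}M\big|\prec\sqrt\eta$ for all $M\in\mathcal Y_P$;*

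*(c) $|B\bullet M|\prec\sqrt\epsilon\,\eta^{1/8}$ for all $M\in\mathcal Y_P-\mathcal Y_P$ with $|M|\le\eta^{1/8}r^{-1/2}$.*

*Proof.* We may assume $\operatorname{tr}B=0$ in (a) as well. For fixed $B$, the three suprema are Lipschitz functions of $U$, with constants

$$Cr^{-1/2},\qquad Cr^{-1/2}/\eta,\qquad C\eta^{1/8}r^{-1/2}.$$

Use (7) with $u=Cn\log m$, and take a union bound over the net. Since $n/(mr)=\epsilon$, the deviations are within the claimed bounds. It remains to estimate the means.

For (a), the supremum is at most $\epsilon\|H^{-1/2}BH^{-1/2}\|$. By (6) and (8), its mean is $\prec\sqrt\epsilon$. For (c), replace $H^{-1/2}$ by $PH^{-1/2}$, which gives $\sqrt\epsilon\,\eta^{1/4}$.

For (b), condition on an orthonormal eigenbasis $V$ of the range of $P$, and put $Z=(I-P)BV$. Then $G=g(I-P)+G^\circ$, where $g=1+O_\prec(\sqrt\eta)$ and $G^\circ$ is a Haar conjugate of a traceless matrix on $V^\perp$. Since $\|Z\|\le1$ and $|Z|^2\le k$, (8) gives $\mathbb E\|Z^\top G^\circ Z\|\prec\sqrt\eta$. Finally,

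$$Z^\top Z=V^\top B^2V-(V^\top BV)^2.$$

By (8), this differs from $m^{-1}|B|^2I$ by $O(\sqrt{k/m})$ in expected operator norm. ∎

## 5. The constraints as a quadratic penalty

Put $L=7\ell$, and for a sufficiently large deterministic $K\prec1$ define

$$\mathcal K=\{A\in\mathcal L:\|A\|\le K\sqrt\epsilon\},\qquad \Phi(M)=\max_{A\in\mathcal K}\big(-A\bullet M-|A|^2/m\big).$$

**Proposition 1.** *W.h.p. $D_0\in\mathcal K$, and*

$$\big|\Phi(M)-\tfrac\nu2|M|^2\big|\le\zeta\epsilon\qquad\text{for all }M\in\mathcal M:=2L(\mathcal Y_P-\mathcal Y_P). \tag{9}$$

*For $M'\in L\mathcal Y_P$, the maximizer $A=A(M')$ in $\Phi(M')$ satisfies*

$$|(A+\nu M')\bullet M|\le\zeta\epsilon\quad(M\in\mathcal Y_P),\qquad \big||A|^2/m-\tfrac\nu2|M'|^2\big|\le\zeta\epsilon. \tag{10}$$

*Moreover $A(Y_0)=D_0$.*

*Proof.* 1) Fix $M\in\mathcal M$ in the eigenbasis, and let $M^\circ$ be its traceless part. The unconstrained maximizer over $\mathcal L$ is $-\frac m2\Pi M$, with value $\frac m4|\Pi M|^2$. Conjugation acts irreducibly on traceless symmetric matrices, so

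$$\mathbb E|\Pi M|^2=\frac{n|M^\circ|^2}{m(m+1)/2-1}.$$

As $M$ has rank at most $k$, we get $\frac m4\mathbb E|\Pi M|^2=\frac\nu2|M|^2+O(\zeta\epsilon)$.

We claim that $-\frac m2\Pi M\in\mathcal K$ with probability at least $1-m^{-10}$.

Under (H), $\|A\|\le\kappa^2|A|/\sqrt m$ on $\mathcal L$. Hence $|\Pi M|$ is $2\kappa^2|M|/\sqrt m$-Lipschitz in $U$. By (7), $|\Pi M|\prec\sqrt n|M|/m$, so $m\|\Pi M\|\prec\sqrt{\nu/r}=\sqrt\epsilon$.

For (2), apply Lemma 1 with $\Psi(B)=|B_{ii}|$ and $p=\log^2m$. This gives $m|M^\circ_{ii}|\prec|M|\prec r^{-1/2}\asymp\sqrt\epsilon$.

The claim follows in both cases. In particular $D_0\in\mathcal K$ w.h.p., and $\mathbb E\Phi(M)=\frac\nu2|M|^2+O(\zeta\epsilon)$.

2) The Gaussian width of $\mathcal Y_P$ is at most

$$\epsilon\,\mathbb E\|PH^{-1/2}\Gamma H^{-1/2}P\|\prec\sqrt{m\epsilon}\,\eta^{1/4}.$$

By Sudakov's inequality [11] and $rm\epsilon=n$, the set $\mathcal M$ has an $\eta^{1/8}r^{-1/2}$-net whose cardinality has logarithm $\prec n\eta^{1/4}$.

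The Lipschitz constant of $\Phi(M)$ in $U$ is $\prec\sqrt{\epsilon/r}$. By (7), the deviations on the net are $\prec\epsilon\eta^{1/8}$. By Lemma 2(c), passing from a net point to a neighbor changes $\Phi$ by $\prec\epsilon\eta^{1/8}$. The same holds for $\nu|M|^2$. This proves (9).

3) We have $\Phi(M'+sM)\ge\Phi(M')-sA\bullet M$. Insert (9) and take $s=\pm\sqrt\zeta$ to get the first estimate in (10). The second follows from $|A|^2/m=-A\bullet M'-\Phi(M')$. ∎

The rest of this section and Section 6 are deterministic on the events of Lemma 2 and Proposition 1.

**Lemma 3.** *Let $M'\in L\mathcal Y_P$, $A=A(M')$, $Y\succeq0$ and $M=PYP$. Then*

$$(W+A-t)\bullet Y\le\nu(Y_0-M')\bullet Y+\tfrac\nu2|M'|^2\operatorname{tr}Y-\Sigma\bullet M+\zeta\epsilon[Y], \tag{11}$$

$$(W+A-t)\bullet Y\le\nu(Y_0-M')\bullet Y+\nu|M'|^2\operatorname{tr}Y-\tfrac14\Sigma\bullet Y+\zeta\epsilon[Y]. \tag{12}$$

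*Proof.* Write $Y=RR^\top$, $R_1=PR$, $R_2=R-R_1$, and $q=R_2\bullet\Sigma R_2$. Since $\|A\|\le\zeta\eta$, for every $\beta>0$ we have

$$R_2\bullet AR_2\le\zeta q,\qquad 2R_2\bullet AR_1\le\beta q+\beta^{-1}AGA\bullet M.$$

As $W-t=\nu Y_0-\Sigma$, it follows that

$$(W+A-t)\bullet Y\le(\nu Y_0-\Sigma+A)\bullet M+\beta^{-1}AGA\bullet M-(1-\beta-\zeta)q.$$

By Lemma 2(b) and (10),

$$AGA\bullet M\le\tfrac\nu2|M'|^2\operatorname{tr}Y+\zeta\epsilon[Y],\qquad A\bullet M\le-\nu M'\bullet Y+\zeta\epsilon[Y].$$

Take $\beta=1-\zeta$ for (11) and $\beta=1/2$ for (12). ∎

**Lemma 4.** *Let $Y_0=R_0R_0^\top$, $D\in\mathcal K$ and $R=R_0+GDR_0$. Then*

$$(W+D-\theta_0)\bullet RR^\top\ge-\zeta\epsilon.$$

*Proof.* We have $|GDR_0|\prec\sqrt\epsilon/\eta$ and $\sqrt\epsilon/\eta^2\le\zeta$. Expanding, the left side equals

$$\tfrac\nu2|Y_0|^2+D\bullet Y_0+DGD\bullet Y_0+O(\zeta\epsilon).$$

By Lemma 2(b), this is at least $\frac\nu2|Y_0|^2-\Phi(Y_0)-\zeta\epsilon$. Apply (9). ∎

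## 6. Multipliers and multiplicity

Call $Y\succeq0$ with $\operatorname{tr}Y=1$ *nearly optimal* if

$$W\bullet Y\ge\theta_0-\zeta\epsilon[Y],\qquad |A\bullet Y|\le\zeta\epsilon[Y]\quad\text{for all }A\in\mathcal K.$$

**Proposition 2.** *Every nearly optimal $Y$ satisfies $[Y]\le L$, $|W\bullet Y-\theta_0|\le\zeta\epsilon$ and $|Y-Y_0|\le\zeta r^{-1/2}$.*

*Proof.* Use the notation of Lemma 3. We have

$$|Y-M|\le2\|R\||R_2|,\qquad \|R\|^2\le[Y]/\sqrt r,\qquad |R_2|^2\le\epsilon[Y]/\eta.$$

Since $\sqrt r\,\epsilon=\sqrt{\nu\epsilon}$, these give $\sqrt r|Y-M|\le\zeta[Y]$. Also $H\bullet Y\le\ell\epsilon+\zeta\epsilon[Y]$, because $\theta_0\ge t$.

Suppose $[Y]\ge4\ell$. Then $\sqrt r|M|\ge[Y]/2$. Apply (11) with $M'=M/[Y]\in\mathcal Y_P$ to get

$$-\zeta\epsilon[Y]\le\ell\epsilon-\tfrac14\epsilon[Y]+\tfrac12\epsilon.$$

Hence $[Y]\le L$ in every case. We may now take $M'=M$ in (11), which gives

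$$W\bullet Y\le t+\nu Y_0\bullet M-\tfrac\nu2|M|^2+\zeta\epsilon=\theta_0-\tfrac\nu2|M-Y_0|^2+\zeta\epsilon.$$

Comparison with the lower bound on $W\bullet Y$ completes the proof. ∎

Closeness to $Y_0$ bounds the rank from below. To bound the multiplicity from above we must also control the minimizer.

**Proposition 3.** *Let $\bar D\in\mathbb S^m$ and $\bar f=\lambda_1(W+\bar D)$, with $|\bar f-\theta_0|\le\zeta\epsilon$. Let $\bar Y$ be nearly optimal and supported on the leading eigenspace of $W+\bar D$, whose dimension is $\bar r$. Put $E=\bar D-D_0$. Then*

$$E^2\bullet\bar Y\le\zeta\epsilon. \tag{15}$$

*Inequality (3) holds if, in addition,*

$$E\bullet Y\le\zeta\,(H\bullet Y+\nu\|Y\|)\qquad\text{for all }Y\succeq0. \tag{16}$$

*Proof.* 1) Put $S_0=\theta_0-W-D_0$, so that $\|S_0\|\le5$. With $M'=Y_0$, Lemma 3 reads

$$S_0\bullet Y\ge\Sigma\bullet PYP-\zeta\epsilon[Y], \tag{13}$$

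$$S_0\bullet Y\ge\tfrac14\Sigma\bullet Y-\ell\epsilon\operatorname{tr}Y-\zeta\epsilon[Y]. \tag{14}$$

Write $\bar Y=RR^\top$ and $Z=S_0R$. Near optimality gives $S_0\bullet\bar Y\le\zeta\epsilon$. Since $H\bullet\bar Y\prec\epsilon$ and $\|D_0\|\prec\sqrt\epsilon$, we have $|Z|^2\prec\epsilon$. Thus $R'=R-Z/6$ satisfies $[R'R'^\top]\prec1$, and (13) gives

$$-\zeta\epsilon\le S_0\bullet R'R'^\top\le\zeta\epsilon-\tfrac13|Z|^2+\tfrac5{36}|Z|^2.$$

Hence $|Z|^2\le\zeta\epsilon$. As $Z=(E+\theta_0-\bar f)R$, this proves (15).

2) By Proposition 2 and the Eckart–Young theorem,

$$\sum_{i>\operatorname{rank}\bar Y}(\mu_i-t)_+^2\le\zeta\nu^2/r=\zeta r\epsilon^2.$$

Each $\mu_i>t+\delta\epsilon$ occurring in this sum contributes at least $\delta^2\epsilon^2$. This gives the lower bound in (3) once $\delta^3\ge\zeta$.

3) For the upper bound we may assume $\bar r\ge r_0$. Let $Y$ be the projector onto the leading eigenspace, divided by $\bar r$. Then $\|Y\|\le\ell/r$, so $\epsilon[Y]\prec\epsilon+\Sigma\bullet Y$. By (16),

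$$S_0\bullet Y=E\bullet Y+\theta_0-\bar f\le\zeta(\epsilon+\Sigma\bullet Y).$$

Now (14) gives $\Sigma\bullet Y\prec\epsilon$, and then (13) gives $\Sigma\bullet PYP\le\zeta\epsilon$.

The part of $\operatorname{tr}Y$ carried by eigenvectors of $W$ with $\mu_i\le t-\delta\epsilon$ is therefore at most $\zeta/\delta+O_\prec(\epsilon/\eta)$. The remaining part is at most $N(t-\delta\epsilon)/\bar r$. Since $N(t-\delta\epsilon)\prec r$, the upper bound follows when $c$ is small enough. ∎

## 7. The non-convex program (1)

*Proof of Theorem 1 under (H).* 1) We first localize the minimizers. Let $1/m\le|x|\le1$ and $D=\mathcal G(x)$. Put $s=1/(10+\kappa)$ and $R=(I+sD)R_0$. Since $0\preceq\mu_1-W\preceq5$ and $\|D\|\le\kappa$,

$$(W+D-\mu_1)\bullet RR^\top\ge sD^2\bullet Y_0+D\bullet Y_0-2(\mu_1-W)\bullet Y_0.$$

Apply Lemma 2(a) to the family $\mathcal G(x)/(\kappa|x|)$ and to its squares. The right side is at least

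$$\frac{s|x|^2}{2\kappa^2}-O_\prec(\sqrt\epsilon\,|x|+\epsilon).$$

Thus $f(x)\le f(0)=\mu_1$ implies $|x|\le\rho\sqrt\epsilon$, for a deterministic $\rho\prec1$ which does not depend on $K$. Take $K\ge\kappa\rho$. Every minimizer $\bar x$ is interior and so has a multiplier.

2) Put $\mathcal R(x)=\mathcal G(x)-\mathcal G'(0)x$. For $|x|\le\rho\sqrt\epsilon$ and $\mathcal G'(0)h\in\mathcal K$, the matrices $\mathcal R(x)$ and $\mathcal R'(x)h$ are traceless and have norm $\prec\epsilon$. Lemma 2(a) gives, for all $Y\succeq0$,

$$|\mathcal R(x)\bullet Y|+|\mathcal R'(x)h\bullet Y|\le\zeta\epsilon[Y]. \tag{17}$$

Apply Lemma 4 with $D=\mathcal G'(0)\bar x\in\mathcal K$. The test matrix $RR^\top$ has trace at least one and differs from $Y_0$ by at most $\zeta$ in trace norm. With (17), we obtain $f(\bar x)\ge\theta_0-\zeta\epsilon$.

3) Let $\bar Y$ be a multiplier. Stationarity says $\mathcal G'(0)h\bullet\bar Y=-\mathcal R'(\bar x)h\bullet\bar Y$. By (17), $|A\bullet\bar Y|\le\zeta\epsilon[\bar Y]$ on $\mathcal K$, and

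$$W\bullet\bar Y=f(\bar x)-\mathcal G(\bar x)\bullet\bar Y=f(\bar x)+O(\zeta\epsilon[\bar Y]).$$

So $\bar Y$ is nearly optimal. Proposition 2 proves the first two estimates in (4).

4) Write $E=\mathcal G(\bar x)-D_0=E_1+\mathcal R(\bar x)$, where $E_1\in\mathcal L$ and $\|E_1\|\prec\sqrt\epsilon$. By (15) and Lemma 2(a) applied to $E_1^2$, we have $|E_1|^2\le\zeta m\epsilon$. Since $\epsilon\prec|D_0|^2/m$ by (10), this proves the last estimate in (4).

By (H), $\|E_1\|\le\kappa^2|E_1|/\sqrt m\le\zeta\sqrt\epsilon$. Lemma 2(a) and (17) then give $|E\bullet Y|\le\zeta\epsilon[Y]$ for all $Y\succeq0$. This implies (16), because $|Y|^2\le\|Y\|\operatorname{tr}Y$ gives $\epsilon[Y]\le2H\bullet Y+\nu\|Y\|$. Proposition 3 now yields (3). ∎

## 8. The Max-Cut program (2)

Here $r\asymp m^{2/5}$ and $\epsilon\asymp m^{-2/5}$. Minimizers and multipliers exist by Slater's condition. A diagonal matrix may have small Frobenius norm without having small operator norm, so two further ingredients are needed to prove (16). We begin with the value.

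**Lemma 5.** *W.h.p. $\min f\ge\theta_0-\zeta\epsilon$.*

*Proof.* Let $P_0$ project onto the range of $Y_0$, and let $R_0$ have $r_0$ columns. Write $D_0=\operatorname{Diag}d$. Then

$$(Y_0)_{ii}=(1-2d_i)/m,\qquad \|d\|_\infty\prec\sqrt\epsilon.$$

By (7), $|P_0e_i|^2\prec r/m$. Applying (10) to rank one matrices gives $\|P_0D_0P_0\|\le\zeta\sqrt\epsilon$.

Condition on the first $r_0$ eigenvectors, which determine $R_0$ and $D_0$. For polynomially many vectors $b$ determined by them, (7) gives w.h.p.

$$e_i^\top Gb=g\,e_i^\top(I-P_0)b+O_\prec\big(|b|/(\eta\sqrt m)\big),\qquad g=\frac{\operatorname{tr}G}{m-r_0}=1+O(\zeta).$$

Put $\Delta=GD_0R_0$, and denote rows by subscripts. Taking for $b$ the columns of $D_0R_0$ gives $m|\Delta_i|^2\prec\epsilon/\eta^2\le\zeta\sqrt\epsilon$.

Next take $b=D_0Y_0e_i$. It satisfies

$$|b|\prec\sqrt{\epsilon/(rm)},\qquad e_i^\top b=d_i(Y_0)_{ii},\qquad |e_i^\top P_0b|\le\zeta\sqrt\epsilon/m.$$

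Hence $m(R_0)_i\bullet\Delta_i=d_i+O(\zeta\sqrt\epsilon)$.

The terms in $d_i$ cancel, and $R=R_0+\Delta$ satisfies $m|R_i|^2=1+O(\zeta\sqrt\epsilon)$. Rescale its rows to length $m^{-1/2}$. The resulting matrix $R'$ satisfies $|R'-R|\le\zeta\sqrt\epsilon$.

By Lemma 4, $S_0\bullet RR^\top\le\zeta\epsilon$. Also $|S_0R|\prec\sqrt\epsilon$, since $\|(\theta_0-W)G\|\le2$. Therefore

$$\theta_0-W\bullet R'R'^\top=S_0\bullet R'R'^\top\le\zeta\epsilon.$$

As $mR'R'^\top$ is feasible for the relaxation, the claim follows. ∎

Every multiplier is orthogonal to $\mathcal L$, so it is now nearly optimal. Proposition 2 and (15) apply. Since $E$ is diagonal and $\bar Y_{ii}=1/m$, (15) reads

$$|E|^2\le\zeta m\epsilon. \tag{19}$$

This proves (4).

The first ingredient is a one-sided bound on each coordinate of the minimizer. Its proof removes one vertex and inserts it again, following the cavity method of spin glass theory [13].

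**Lemma 6.** *W.h.p. every minimizer satisfies $\max_i\bar x_i\le\zeta$.*

*Proof.* Let $X=RR^\top$ solve the relaxation, with value $v$. Put $y_j=f(\bar x)-\bar x_j$. Then

$$\operatorname{Diag}y-W\succeq0,\qquad (\operatorname{Diag}y-W)R=0,\qquad \textstyle\sum y_j=v.$$

Since $f(\bar x)\le2+\zeta$, it suffices to show $y_i\ge2-\zeta$. All Gaussian estimates below hold simultaneously for all $i$.

1) Let $W'$ be $W$ without row and column $i$, and let $w$ be the deleted column without $W_{ii}$. Then $w$ is independent of $W'$. Let $\tilde X=\tilde R\tilde R^\top$ be the solution of least norm for $W'$, with value $\tilde v$ and a dual solution $\tilde y$.

Deleting vertex $i$ from $X$ shows $\tilde v+W_{ii}\ge v-2|w|\sqrt m$. Since $\sqrt m\le\zeta m\epsilon$, the matrix $(\tilde X\oplus1)/m$ is nearly optimal for $W$. Proposition 2 applies to it and to $X/m$, and gives $|\tilde X|,|X|\prec m^{4/5}$.

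Let $(T,z)$ be either $(\tilde R,\tilde y)$, or $(R,y)$ with row $i$ deleted. We have $|y-2|=|(2-W)R|$ and $|\tilde y-2|=|(2-W')\tilde R|$. So Proposition 2 also gives

$$\|T\|\prec m^{2/5},\qquad |z-2|\prec\sqrt{m\epsilon}.$$

By independence, $|w^\top\tilde R|^2=1+O_\prec(|\tilde X|/m)=1+O(\zeta)$.

2) Put $G'=(2+\eta-W')^{-1}$ and $u=G'w/(w^\top G'w)$. Interlacing, (5) and Gaussian concentration give $w^\top G'w=1+O(\zeta)$. Consequently

$$w^\top u=1,\qquad u^\top(2-W')u\le1+\zeta,\qquad |(2-W')u|\le C,\qquad \|u\|_\infty\prec\frac1{\eta\sqrt m}.$$

For any unit row vector $h$, normalize the rows of $T+uh$ and call the result $T+Z$. Then

$$|Z_j|\le2|u_j|,\qquad |Z_j-u_jh|\le2|u_j||T_jh^\top|+u_j^2.$$

It follows that $|Z-uh|\prec m^{-1/20}$ and $\sum_j|z_j-2||Z_j|^2\prec\sqrt\epsilon/\eta^2$. Thus

$$w^\top Z=h+O(\zeta),\qquad Z\bullet(\operatorname{Diag}z-W')Z\le1+\zeta. \tag{20}$$

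3) Take $T=\tilde R$ and $h=w^\top\tilde R/|w^\top\tilde R|$. Append $h$ to $T+Z$ as row $i$. This gives a feasible point for $W$. Since $(\operatorname{Diag}\tilde y-W')T=0$, (20) yields

$$v\ge\tilde v-1+2w^\top(T+Z)h^\top-\zeta\ge\tilde v+3-\zeta.$$

Next let $T$ be $R$ with row $i$ deleted, and take $h=-R_i$. For $S'=\operatorname{Diag}z-W'$ we have $S'T=wR_i$ and $T\bullet S'T=y_i-W_{ii}$. The matrix $(T+Z)(T+Z)^\top$ is feasible for $W'$, so

$$\tilde v\ge(v-y_i)-(T+Z)\bullet S'(T+Z)\ge v-2y_i+1-\zeta.$$

Adding the two inequalities gives $y_i\ge2-\zeta$. ∎

The second ingredient sharpens Lemma 2(a) for matrices $Y$ of small operator norm.

**Lemma 7.** *W.h.p., for all $A\in\mathcal L$ and $Y\succeq0$,*

$$|A\bullet Y|\prec\Big(\frac{|A|}{\sqrt{m\epsilon}}+\|A\|\Big)\big(H\bullet Y+\nu\|Y\|\big).$$

*Proof.* Fix $A$ in the unit ball of the norm $|A|/\sqrt{m\epsilon}+\|A\|$. Work in the eigenbasis, and take all suprema over $Y\succeq0$ with $H\bullet Y\le\epsilon$ and $\|Y\|\le1/r$. Put

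$$\xi=\sup|\operatorname{tr}(Y\Gamma^\top A\Gamma')|,\qquad \chi(\Gamma)=\sup|A\Gamma Y|.$$

Chevet's inequality and (6) give

$$\mathbb E\xi\le\epsilon\,\mathbb E\|H^{-1/2}\Gamma^\top A\Gamma'H^{-1/2}\|\prec m\epsilon,$$

$$\mathbb E\chi\le\sqrt{\epsilon/r}\;\mathbb E\|A\Gamma H^{-1/2}\|\prec\sqrt{m\epsilon/r}.$$

Given $\Gamma$, the variable $\xi$ is $\chi(\Gamma)$-Lipschitz in $\Gamma'$. Its conditional mean is $\mathbb E\chi$-Lipschitz in $\Gamma$, and $\chi$ is $1/r$-Lipschitz. Gaussian concentration [11] therefore gives

$$\|\xi\|_{L^p}\le\mathbb E\xi+C\sqrt p\,\mathbb E\chi+Cp/r.$$

For $p=n=rm\epsilon$ this is $\prec m\epsilon$. By Lemma 1 and Markov's inequality, $\sup|A\bullet Y|\prec\epsilon$ with probability at least $1-10^{-n}$. The unit ball has a $\frac12$-net of at most $5^n$ points. A union bound and homogeneity finish the proof. ∎

*End of the proof of Theorem 1.* Write $E=\operatorname{Diag}e$. We have $\sum e_j=0$. By (19) and Lemma 6, there is one $\zeta$ with $|e|^2\le\zeta m\epsilon$ and $\max e_j\le\zeta$.

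Put $e'_j=\max(e_j,-\sqrt\zeta)$, and let $a$ be the mean of the $e'_j$. Then $0\le a\le|e|^2/(m\sqrt\zeta)\le\sqrt\zeta\,\epsilon$. The matrix $A=\operatorname{Diag}(e'-a)$ lies in $\mathcal L$ and satisfies

$$E\preceq A+a,\qquad |A|/\sqrt{m\epsilon}+\|A\|\le3\sqrt\zeta.$$

Lemma 7 and $H\succeq\epsilon$ give (16). Proposition 3 then proves (3). ∎
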